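# The Maximum Bias of One-Stage Efficient Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive capped least squares is a one-stage regression estimator with full efficiency and asymptotic breakdown point 1/2. This paper determines how small the contamination bias of such an estimator can be. We work in fixed dimension, with an intercept and bounded continuous predictors. The loss is an even function of the residual that may depend on the sample size but not on the data, and bias is measured at normal errors. Suppose the loss is monotone in the absolute residual and gives root-$n$ consistency uniformly over centered errors with variance at most one and bounded $k$-th moment, $k>2$. We show that $m$ outliers can then move the estimator by order $n^{1/(2k-2)}\sqrt{m/n}$, and that capping attains this rate up to an arbitrarily slowly growing factor. Under an additional bound on the tail density, the optimal rate at a fixed contamination fraction is $n^{k/(2k^2-2)}$, and capping is no longer optimal. Without monotonicity the divergence disappears. We give an explicit comb-shaped loss with full efficiency, maximal breakdown point, and bounded bias at every contamination fraction below 1/2. It has exponentially many oscillations, and we prove that this is necessary.

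**Keywords:** Breakdown point, capped least squares, efficiency, Kronecker's theorem, lower bound, $M$-estimator, maximum bias.

## 1 Introduction

Consider observations from the linear model
$$y_i=x_i^{\mathrm T}\beta^*+\epsilon_i,\qquad i=1,\dots,n,$$
whose errors have mean zero but need not be symmetric. We call
$$\widehat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^d}\mathcal L(\beta),\qquad \mathcal L(\beta)=\sum_{i=1}^n\rho_n(y_i-x_i^{\mathrm T}\beta),\tag{1}$$
a one-stage estimator when the loss $\rho_n$ is fixed before the data are seen.

Full efficiency and a high breakdown point are usually combined by improving a preliminary robust fit (Gervini and Yohai, 2002; Bondell and Stefanski, 2013). Sun, Mao and Zhou (2021) showed that one stage is enough. They use the capped loss $\ell_\tau(u)=\min(u^2,\tau^2)/2$ with $\tau=\tau(n)\to\infty$. Their efficiency theorem assumes $k>4$ moments, an anti-concentration condition, and $\tau\ge n^{1/(2k-6)}$.

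A high breakdown point guarantees that the effect of outliers is finite for each $n$, but that effect may still grow with $n$. For the capped loss, $m$ outliers cause an error of order $\tau\sqrt{m/n}$. This raises a question: how much of this error can be removed by a better loss, while keeping one stage and full efficiency?

The table gives our answer for $k=5$, fixed $d$, and a fixed contamination fraction below 1/2. Efficiency is required uniformly under the moment and anti-concentration conditions, and bias is measured at normal errors. Optimal diverging rates are stated up to an arbitrarily slowly growing factor.

| Loss | Maximum bias |
|---|---|
| Capped, smallest $\tau$ covered by Sun et al. (2021) | $n^{1/4}$ |
| Capped, best $\tau$ | $n^{1/8}$ |
| Best monotone loss | $n^{5/48}$ |
| Any loss with $e^{o(n)}$ monotone pieces | diverges |
| Comb loss, with $e^{O(n)}$ monotone pieces | bounded |

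Maximum bias goes back to Huber (1964). Martin, Yohai and Zamar (1989) solved the minimax bias problem for regression $M$-estimators, and we borrow their device of placing all outliers at one distant leverage point. The tradeoff with efficiency was studied by Martin and Zamar (1993), He and Simpson (1993), and Berrendero, Mendes and Tyler (2007). These works concern population functionals, which need not describe (1) when the loss varies with $n$ and has no smoothness. In finite samples, Ke and Avella Medina (2026) compute the effect of $m$ outliers on convex $M$-estimators. Iverson, Kamath, Mouzakis and Smith (2026) prove a sensitivity lower bound for all rate-optimal estimators of a normal mean, but that bound does not diverge with $n$. We know of no earlier diverging lower bound that covers all monotone losses.

Our lower bounds can be viewed as finite-sample versions of a fact in Savage (1971): a translation-invariant loss that always targets the mean must be quadratic. The comb loss behaves like least squares under a robust constraint, an idea used in two-stage form by Maronna and Yohai (2013). Here the constraint is encoded in the loss itself, by Diophantine approximation.

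Section 2 sets up the problem. Section 3 treats monotone losses and Section 4 treats oscillating ones. Section 5 discusses the scope of the results. Proofs are collected in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$-th coordinate vector, and $\langle u\rangle$ for the distance from $u$ to the nearest integer. The ordinary least squares estimator is $\beta^\circ$. Positive constants $c,C$ do not depend on $n$ or $m$ and may vary between occurrences. "With high probability" means with probability tending to one.

## 2 Methodology

The following assumption is in force throughout.

**Assumption 1 (Design).** The dimension $d\ge2$ is fixed and $x_i=(1,z_i^{\mathrm T})^{\mathrm T}$. The $z_i$ are i.i.d. with a bounded density, and $\|x_i\|\le R$. The errors are i.i.d. and independent of the predictors.

**Definition 1 (Loss).** A loss is an even, lower semicontinuous function $\rho:\mathbb R\to[0,\infty)$ such that $\rho(0)=0$ and $\rho(u)\to H:=\sup\rho\in(0,\infty]$ as $|u|\to\infty$. It is *monotone* if it is nondecreasing on $[0,\infty)$. It has *at most $M$ monotone pieces* if $\mathbb R$ can be split into $M$ intervals on each of which it is nondecreasing or nonincreasing.

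The minimum in (1) is always attained. Indeed, along a suitable minimizing sequence each residual converges or diverges, and some $\beta$ realizes the limits of the convergent ones. The estimator $\widehat\beta$ may be any measurable choice of minimizer.

Fix $k>2$ and define two classes of error laws:
$$\mathcal P=\{\mathbb E\epsilon=0,\ \mathbb E\epsilon^2\le1,\ \mathbb E|\epsilon|^k\le M_0\},$$
$$\mathcal Q=\{P\in\mathcal P:\ \text{on }\{|u|>u_0\},\ P\text{ has a density at most }L_0|u|^{-k-1}\}.$$
Here $M_0,L_0,u_0\ge1$ are any constants for which $\mathcal N(0,1)\in\mathcal Q$. Up to constants, the density bound is the anti-concentration condition of Sun et al. (2021), whose $4+\eta$ is our $k$.

**Definition 2 (Efficiency).** An estimator is *root-$n$ consistent over* a class $\mathcal C$ if $\sqrt n\|\widehat\beta-\beta^*\|=O_{\mathbb P}(1)$, and *fully efficient over* $\mathcal C$ if $\sqrt n\|\widehat\beta-\beta^\circ\|=o_{\mathbb P}(1)$. Both are required uniformly in $\beta^*$ and $P\in\mathcal C$.

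A fully efficient estimator thus has the limit law of least squares, which is the sense of efficiency in Sun et al. (2021).

**Definition 3 (Maximum Bias).** Draw a clean sample with $\mathcal N(0,1)$ errors. Replace at most $m$ of the pairs $(z_i,y_i)$ by arbitrary pairs. The maximum bias $B_{n,m}$ is the supremum of $\|\beta-\beta^*\|$ over all such replacements and all minimizers $\beta$ of the resulting empirical loss.

Our lower bounds do not exploit ties, since they produce samples on which every minimizer is far from $\beta^*$.

## 3 Monotone Losses

Let $T=n^{1/(2k-2)}$ and define
$$b_{n,m}(\mathcal P)=T\sqrt{m/n},\qquad b_{n,m}(\mathcal Q)=\min\Big\{T\sqrt{m/n},\ (T^2m)^{1/(2k+2)}\Big\}.$$
The two rates agree when $m\le m_0:=n^{1-1/(k(k-1))}$. Our first result needs no continuity, convexity or boundedness of the loss.

**Theorem 1 (Lower Bound).** *Let $\mathcal C$ be $\mathcal P$ or $\mathcal Q$, let $\rho_n$ be monotone losses, and let $1\le m=m_n\le n$.*

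*(i) If $\widehat\beta$ is root-$n$ consistent over $\mathcal C$, then for some $c>0$, $B_{n,m}\ge c\,b_{n,m}(\mathcal C)$ with high probability.*

*(ii) If $\widehat\beta$ is fully efficient over $\mathcal C$, then $B_{n,m}/b_{n,m}(\mathcal C)\to\infty$ in probability.*

In particular, a single outlier can move the estimator by order $n^{1/(2k-2)}$ standard errors. The next theorem shows that neither rate can be raised.

**Theorem 2 (Upper Bound).** *Fix $\alpha\in(0,1/2)$. Let $1\le m\le\alpha n$, $\omega=\omega_n\to\infty$, and $\tau=\omega T$.*

*(i) The loss $\ell_\tau$ is fully efficient over $\mathcal P$, and $B_{n,m}\le C_\alpha\tau\sqrt{m/n}$ with high probability.*

*(ii) Suppose $m\ge m_0$. The loss*
$$\ell_\tau(u)+J\,1(|u|>s),\qquad s=\omega(T^2m)^{1/(2k+2)},\qquad J=\frac{8\tau^2m}{(1-2\alpha)n},$$
*is fully efficient over $\mathcal Q$, and $B_{n,m}\le C_\alpha s$ with high probability.*

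Together the theorems give an exact characterization.

**Corollary 1.** *Let $\mathcal C$ be $\mathcal P$ or $\mathcal Q$, and let $1\le m\le\alpha n$ with $\alpha<1/2$. There are monotone losses that are fully efficient over $\mathcal C$ and have $B_{n,m}=O_{\mathbb P}(r_n)$ if and only if $r_n/b_{n,m}(\mathcal C)\to\infty$.*

Capping is therefore rate optimal among monotone losses over $\mathcal P$, and over $\mathcal Q$ when $m\le m_0$. It is not optimal over $\mathcal Q$ when $m/m_0\to\infty$. Indeed, Remark S.1 shows that a capped loss that is root-$n$ consistent over $\mathcal Q$ has bias at least $cT\sqrt{m/n}$. The improvement in Theorem 2(ii) comes from a jump placed where, by anti-concentration, no clean residual lies close enough to affect the fit.

## 4 Oscillating Losses

The capped loss is quadratic on the interval $[-\tau,\tau]$ and constant elsewhere. We replace this interval by a union of many short ones.

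**Definition 4 (Comb Loss).** Fix $\lambda\ge1$. Let $\tau=2\sqrt n$, $\Lambda=\exp\{(\lambda+1)n/(d-1)\}$, and
$$\mathcal A=\Big\{u\in\mathbb R:\ \langle\Lambda u\rangle\le\tfrac12e^{-\lambda u^2}\Big\}.$$
The comb loss equals $\ell_\tau(u)$ for $u\in\mathcal A$ and $\tau^2/2$ otherwise.

The set $\mathcal A$ consists of one closed interval, or tooth, around each multiple of $1/\Lambda$. The comb loss therefore satisfies Definition 1 and has $e^{O(n)}$ monotone pieces.

**Theorem 3 (Bounded Bias).** *Let $\widehat\beta$ minimize the comb loss.*

*(i) With high probability, uniformly over $\mathcal P$, we have $\|\widehat\beta-\beta^\circ\|\le n^{-2}$, and the finite-sample breakdown point is at least $\lfloor(n-d+2)/2\rfloor/n$.*

*(ii) For every fixed $\alpha\in(0,1/2)$, with high probability,*
$$B_{n,\lfloor\alpha n\rfloor}\le C\,\frac{\sqrt{\alpha\log(1/\alpha)+1/\lambda}}{(1-2\alpha)^{3/2}},$$
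*where $C$ depends only on the law of the predictors.*

The breakdown point in (i) is the largest possible under regression equivariance (Rousseeuw and Leroy, 1987). The loss does not depend on $\alpha$.

To see the intuition, note that tiny changes of the slopes offer about $\Lambda^{d-1}\approx e^{\lambda n}$ attempts to put the residuals $r_i$ on the teeth. Each attempt succeeds with probability about $\exp(-\lambda\sum r_i^2)$. A set of clean residuals can thus escape the cap only if its sum of squares is at most about $n$. Near the least squares fit they can all escape, and the usual quadratic criterion is recovered. Far from $\beta^*$, most of them are capped even though they are much smaller than $\tau$.

The next result shows that exponentially many teeth are needed, even for consistency alone.

**Theorem 4 (Necessity of Oscillation).** *Suppose $\rho_n$ has at most $M_n$ monotone pieces, with $\log M_n=o(n)$. If $\widehat\beta$ is consistent at each fixed error law in $\mathcal Q$, then $B_{n,\lfloor\alpha n\rfloor}\to\infty$ in probability for every $\alpha\in(0,1/2)$.*

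## 5 Discussion

For monotone losses, one-stage efficiency under asymmetric errors costs a polynomially growing bias, whose exact order we have found. Exponentially many oscillations are necessary and sufficient to make the bias bounded. The comb loss is not a practical proposal: it requires residuals to order $n$ binary digits, and it uses a known upper bound on the error variance.

Our lower bounds concern estimation of the whole vector $\beta^*$, including the intercept. They do not cover losses with an estimated scale or with weights depending on $x_i$. We have also kept $d$ fixed, whereas Sun et al. (2021) let it grow. The dependence of the optimal bias on $d$ is left open.

# Appendix

We take $\beta^*=0$ unless stated otherwise, write $r_i(\beta)=\epsilon_i-x_i^{\mathrm T}\beta$, and let $X$ be the design matrix.

## S.1 Preliminaries

We use two standard inequalities.

* **Maximal inequality** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For i.i.d. $Z_i$ and a VC-subgraph class with index at most $v$ and envelope $F$,
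$$\mathbb E\sup_f\Big|\sum_{i\le n}\{f(Z_i)-\mathbb Ef(Z_i)\}\Big|\le C_v(n\,\mathbb EF^2)^{1/2}.$$
* **Daniels' inequality** (Daniels, 1945). If $F_n$ is the empirical distribution function of an i.i.d. sample from $F$, then $\mathbb P\{F_n(r)>KF(r)\text{ for some }r\}\le1/K$.

For a unit vector $\beta$ we have $\mathbb P(|x^{\mathrm T}\beta|\le t)\le C_1t$. Indeed, if the slope part of $\beta$ has norm at least $1/(4R)$, then $x^{\mathrm T}\beta$ has a uniformly bounded density. Otherwise $|x^{\mathrm T}\beta|\ge1/2$. Slabs form a VC class, so with high probability
$$\#\{i:|x_i^{\mathrm T}\beta|\le t\|\beta\|\}\le n(C_1t+n^{-1/3})\quad\text{for all }\beta\ne0,\ t\ge0.\tag{S.1}$$
Also $\lambda_{\min}(X^{\mathrm T}X)\ge cn$ with high probability. Uniformly over $\mathcal P$, we have $\|\beta^\circ\|=O_{\mathbb P}(n^{-1/2})$ and, since $k>2$, $n^{-1}\sum\epsilon_i^2\le1+o_{\mathbb P}(1)$.

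**Lemma S.1 (Leverage Points).** *For any loss and $b>0$, let*
$$\mathcal L'(\beta)=\sum_{i>m}\rho(r_i(\beta)),\qquad D(b)=\sup_{\|\beta\|\le b/2}\{\mathcal L'(be_2)-\mathcal L'(\beta)\}.$$
*If $D(b)<mH$, then $B_{n,m}\ge b/2$. In particular, $B_{n,m}=\infty$ when $H=\infty$ and $m\ge1$.*

*Proof.* Replace the first $m$ points by $x=e_1+\xi e_2$, $y=\xi b$. Their loss at $be_2$ is zero. On $\|\beta\|\le b/2$ their residuals are at least $(\xi-1)b/2$, so their total loss tends to $mH$ uniformly as $\xi\to\infty$. For large $\xi$, no point of this ball is a minimizer. ∎

## S.2 Proof of Theorem 1

By Lemma S.1 we may assume $H<\infty$. A monotone loss is left continuous on $(0,\infty)$. Hence $\rho(u)=\mu[0,u)$ for $u\ge0$, where $\mu$ is a measure of total mass $H$.

Choose $\delta=\delta_n$ with $1/(\sqrt n\log n)\le\delta=O(n^{-1/2})$ such that, for large $n$,
$$\mathbb P(R\|\widehat\beta-\beta^*\|>\delta/2)\le1/10\tag{S.2}$$
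for all $\beta^*$ and all laws in $\mathcal C$ with variance at most $1/\log n$. In case (i) we can take a constant multiple of $n^{-1/2}$. In case (ii) we can take $\delta=o(n^{-1/2})$, since least squares has error $O_{\mathbb P}((n\log n)^{-1/2})$ under these laws. Put
$$U=\delta^{-1/(k-1)},\qquad\kappa=H/U^2,\qquad c_0=2^{-k-3},\qquad\gamma=\frac{k-2}{4k-4}.$$
Then $U\ge cT$ in case (i), and $U/T\to\infty$ in case (ii).

The key lemma compares the increments of $\rho$ at two locations. It adds the optimality inequalities of two coupled samples, so that the observations they share cancel.

**Lemma S.2 (Exchange).** *Let $n$ be large, $I=[s,s+w]$, and $S=2(1+s)$. Suppose*
$$\delta\le a\le n^{-\gamma},\qquad s\ge2a,\qquad a\le w\le S/2,\qquad t\ge1,\qquad at^{k-1}\le c_0,$$
$$qS\le a,\qquad qS^k\le c_0,\qquad nqa\ge160w.$$
*If $\mathcal C=\mathcal Q$, suppose also that $q\le c_0wS^{-k-1}$. Then*
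$$\mu(I)\le640\,\frac{wa}{q}\,\frac{\mu[t/2,3t]}{t^2}.$$

*Proof.* Let $p=\{a+q(s+w/2)\}/(3t/2)\le2a/t$. Let $Y$ be uniform on $[t,2t]$ with probability $p$, uniform on $-I$ with probability $q$, and zero otherwise. Then $\mathbb EY=a$ and $\mathbb E|Y|\le3a$.

Both $\mathbb E|Y|^k$ and $\mathbb E|Y-a|^k$ are at most $a^k+p(2t)^k+qS^k\le1$. Hölder's inequality gives $\mathbb EY^2\le(3a)^{(k-2)/(k-1)}\le1/\log n$. The only atom of $Y-a$ is at $-a$. Its positive part lies in $[0,2t]$ and has density at most $p/t\le(2t)^{-k-1}$. Its remaining part lies in $[-S,0]$ and has density at most $q/w$, which is at most $S^{-k-1}$ when $\mathcal C=\mathcal Q$. Thus (S.2) applies to the errors $\pm(Y-a)$.

Draw i.i.d. copies $Y_i$ independently of the design. The samples $(x_i,\pm Y_i)$ have true coefficients $\pm ae_1$. Let $v_i^\pm$ be the fitted values on these two samples. With probability at least $0.8$,
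$$|v_i^\pm\mp a|\le a/2\quad\text{for all }i.\tag{S.3}$$
Define the odd function
$$\Gamma_i(u)=\rho(u+v_i^+)-\rho(u+v_i^-)+\rho(u-v_i^-)-\rho(u-v_i^+).$$
Each fit is at least as good as the other on its own sample. Adding these two inequalities gives $\sum_i\Gamma_i(Y_i)\ge0$. Under (S.3), for $u\ge2a$,
$$2\mu[u-a/2,u+a/2)\le\Gamma_i(u)\le2\mu[u-2a,u+2a).$$
Consequently,
$$W:=\sum_{Y_i<0}\mu\big[|Y_i|-a/2,|Y_i|+a/2\big)\ \le\ W':=\sum_{Y_i>0}\mu[Y_i-2a,Y_i+2a).$$

By Fubini's theorem, $\mathbb EW'\le np(4a/t)\mu[t/2,3t]$. Hence $W'\le80na^2\mu[t/2,3t]/t^2$ with probability at least $0.9$.

Let $\nu=nqa/w\ge160$. For $v\in I$, the number of intervals in the sum $W$ that contain $v$ is binomial with mean at least $\nu/2$. By Chebyshev's inequality, it is below $\nu/4$ with probability at most $8/\nu\le1/20$. By Markov's inequality, with probability at least $0.9$ the set of such $v$ has $\mu$-measure at most $\mu(I)/2$. In that case $W\ge\nu\mu(I)/8$.

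The three events intersect, and combining their inequalities proves the lemma. ∎

Let $\iota=1$ if $\mathcal C=\mathcal Q$, and $\iota=0$ if $\mathcal C=\mathcal P$.

**Lemma S.3 (Growth of the Loss).** *For large $n$, with $C$ depending only on $k$,*
$$\rho(u)\le C\kappa\,(1+u^2+\iota|u|^{2k+2}/n)\quad\text{for all }u,\tag{S.4}$$
$$\mu[s,s+\delta]\le C\kappa\delta(1+s)^{k+1}\quad\text{for }0\le s\le\log n.\tag{S.5}$$

*Proof.* Let $t_*=c_0^{1/(k-1)}U$. Then $\delta t_*^{k-1}=c_0$ and $\mu[t_*/2,3t_*]/t_*^2\le C\kappa$.

*The class $\mathcal P$.* For $s\ge2\delta$ with $S\le t_*$, take $a=w=\delta$, $q=\delta/S$ and $t=t_*$. We have $nqa/w\ge n\delta^{k/(k-1)}\to\infty$ because $k>2$. The other conditions of Lemma S.2 are immediate, so
$$\mu[s,s+\delta]\le C\kappa\delta S.\tag{S.6}$$

*The class $\mathcal Q$.* For $s\ge2\delta$ with $S^{k+1}\le U\sqrt n$, take
$$a=\max\Big\{\delta,\frac{160S^{k+1}}{c_0n}\Big\},\qquad w=\min\{S/2,\,aS^k\},\qquad q=c_0wS^{-k-1}.$$
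Here $a\le\max(\delta,CU/\sqrt n)\le n^{-\gamma}$. For large $n$ and $s\le\log n$, we have $a=\delta$ and $w=\delta S^k$. In particular, $s\ge2a$ for every $s$ under consideration. The conditions on $w$ and $q$ follow from their definitions.

Since $\sqrt n=O(U^{k-1})$, we have $S\le U$ for large $n$, and so $\delta S^{k-1}\le1$. Therefore
$$\frac{wa}{q}=\frac{w\max(S,2aS^k)}{c_0}\le Cw\,(S+S^{2k+1}/n).$$
First apply Lemma S.2 with $t=t_*$ to consecutive intervals covering $[1/2,3]$, where $a=\delta$. This gives $\mu[1/2,3]\le C\kappa$. Now apply it with $t=1$ to obtain, for every $s$ under consideration,
$$\mu[s,s+w]\le C\kappa w\,(S+S^{2k+1}/n).\tag{S.7}$$

*The origin.* Take errors $\pm3\delta$ with equal probabilities. By (S.2), on some sample every fitted residual is at least $2\delta$ in magnitude, so the minimal loss is at least $n\rho(2\delta)$. Fitting the more frequent error value exactly costs at most $n\rho(6\delta)/2$. Thus $2\rho(2\delta)\le\rho(6\delta)$, and (S.6) or (S.7) gives
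$$\rho(2\delta)\le\mu[2\delta,6\delta)\le C\kappa\delta.$$

This bound and (S.6) or (S.7) imply (S.5). For (S.4), sum (S.6) or (S.7) over consecutive intervals covering $[2\delta,u]$. Their total length is at most $1+2u$. This proves (S.4) when $2+2u\le t_*$ for $\mathcal P$, and when $(2+2u)^{k+1}\le U\sqrt n$ for $\mathcal Q$. For larger $u$, it follows from $\rho\le\kappa U^2$. ∎

**Lemma S.4 (From Growth to Bias).** *Let $U\to\infty$, $U\le n$, and $\delta=O(n^{-1/2})$. Suppose monotone losses satisfy (S.4) and (S.5) with $\kappa=H/U^2<\infty$. Put $b_*=U\sqrt{m/n}$ if $\iota=0$, and $b_*=\min\{U\sqrt{m/n},(U^2m)^{1/(2k+2)}\}$ if $\iota=1$. Then $B_{n,m}\ge cb_*$ with high probability.*

*Proof.* Let $b=c_1b_*$ for a constant $c_1\in(0,1)$, so that
$$\kappa(nb^2+\iota b^{2k+2})\le2c_1^2mH.$$
If $b\ge1$, then (S.4) gives
$$D(b)\le\mathcal L'(be_2)\le C\kappa(b^2+\iota b^{2k+2}/n)\sum_i(1+|\epsilon_i|)^{2k+2}.$$
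This is at most $Cc_1^2mH$ with high probability, since the errors are normal.

If $b<1$, then $b=c_1U\sqrt{m/n}\ge\delta$ for large $n$. Let $g(v)=\mathbb E\rho(\epsilon-v)$, which is even. Differentiating the normal density and using (S.4) gives $|g''|\le C\kappa$ on $[-R,R]$. Hence
$$|\mathbb E\mathcal L'(\beta)-\mathbb E\mathcal L'(0)|\le C\kappa nb^2\quad\text{for }\|\beta\|\le b.$$

The functions $\rho(\epsilon-x^{\mathrm T}\beta)-\rho(\epsilon)$ form a VC-subgraph class with index bounded in terms of $d$. This is because each sublevel set in $\beta$ is a slab, empty, or all of $\mathbb R^d$. For $\|\beta\|\le b$, an envelope is
$$F=\mu\big[(|\epsilon|-Rb)_+,\,|\epsilon|+Rb\big].$$
By (S.5), $F\le C\kappa b(1+|\epsilon|)^{k+1}$ when $|\epsilon|\le\log n-R$. The complementary event has probability smaller than any power of $1/n$, and $F\le\kappa n^2$ always. Thus $\mathbb EF^2\le C\kappa^2b^2$. The maximal inequality yields
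$$D(b)\le C\kappa nb^2+O_{\mathbb P}(\kappa b\sqrt n)\le Cc_1^2mH+o_{\mathbb P}(mH),$$
because $\kappa b\sqrt n\le H\sqrt m/U$.

In both cases, take $c_1$ small and apply Lemma S.1. ∎

Theorem 1 follows from Lemmas S.3 and S.4, since
$$b_*/b_{n,m}(\mathcal C)\ge\min\{U/T,\ (U/T)^{1/(k+1)}\}.\qquad∎$$

**Remark S.1.** When $\tau\to\infty$, the loss $\ell_\tau$ satisfies (S.4) and (S.5) with $U=\min(\tau,n)$, $\iota=0$ and $\delta=n^{-1/2}$. Its bias is therefore at least $c\min(\tau,n)\sqrt{m/n}$ with high probability. If a capped loss is root-$n$ consistent over $\mathcal Q$, then Lemma S.3 at $u=1$ gives $\min(1,\tau^2)\le C\tau^2/T^2$, which forces $\tau\ge cT$.

## S.3 Proof of Theorem 2

*Efficiency in (i).* Write $\ell_\tau(u)=u^2/2-h(u)$, where $h'(u)=u1(|u|>\tau)$ almost everywhere. For $|v|\le\tau/2$,
$$|h(\epsilon-v)-h(\epsilon)|\le2|v|\,|\epsilon|\,1(|\epsilon|>\tau/2).$$
Uniformly over $\mathcal P$, we have $\mathbb E\sum_i|\epsilon_i|1(|\epsilon_i|>\tau/2)\le Cn\tau^{1-k}=o(\sqrt n)$. Hence, uniformly on $\|\beta\|\le\tau/(2R)$,
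$$\mathcal L(\beta)-\mathcal L(0)=\tfrac12\|X(\beta-\beta^\circ)\|^2-\tfrac12\|X\beta^\circ\|^2+o_{\mathbb P}(\sqrt n)\|\beta\|.\tag{S.8}$$
If $\|\beta\|>\tau/(2R)$, then (S.1) gives $n/2$ indices with $|x_i^{\mathrm T}\beta|\ge c\tau$. When $\sum\epsilon_i^2\le2n$, only $o(n)$ errors exceed $c\tau/2$ in magnitude, and $\mathcal L(0)\le n$. So with high probability,
$$\mathcal L(\beta)-\mathcal L(0)\ge cn\tau^2\quad\text{for all }\|\beta\|>\tau/(2R).\tag{S.9}$$
Thus $\widehat\beta$ lies in the range of (S.8). The inequality $\mathcal L(\widehat\beta)\le\mathcal L(\beta^\circ)$ then gives
$$n\|\widehat\beta-\beta^\circ\|^2\le o_{\mathbb P}(1)\{1+n\|\widehat\beta-\beta^\circ\|^2\},\tag{S.10}$$
which proves efficiency.

*Bias in (i).* Put $\Delta=1-2\alpha$. Replacing $m$ points changes $\mathcal L(\beta)-\mathcal L(0)$ by at most $2mH=m\tau^2$. Every contaminated minimizer therefore satisfies $\mathcal L(\beta)-\mathcal L(0)\le m\tau^2$ on the clean sample.

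By (S.1), there is a constant $K=K(\alpha)$ such that $\|\beta\|\ge K\tau$ implies
$$\mathcal L(\beta)-\mathcal L(0)\ge(1-\Delta/4)n\tau^2/2-n>m\tau^2.$$
For $\|\beta\|\le K\tau$, (S.8) and (S.9) give $\mathcal L(\beta)-\mathcal L(0)\ge c_\alpha n\|\beta\|^2-O_{\mathbb P}(1)$. The bias bound follows since $m\tau^2\to\infty$.

*Efficiency in (ii).* The jump adds to $\mathcal L(\beta)-\mathcal L(0)$ the term
$$V(\beta)=J\sum_i\{1(|r_i(\beta)|>s)-1(|\epsilon_i|>s)\}.$$
Since $J\le C_\alpha\tau^2$ and $s\to\infty$, we have $V(\beta)\ge-J\#\{i:|\epsilon_i|>s\}=-o_{\mathbb P}(n\tau^2)$. So (S.9) still holds.

Let $N(r)$ count the indices with $|\epsilon_i|\ge s/2$ and $\big||\epsilon_i|-s\big|\le Rr$. Then $V(\beta)\ge-JN(\|\beta\|)$ for all $\beta$, and $|V(\beta)|\le JN(\|\beta\|)$ when $R\|\beta\|\le s/2$. Over $\mathcal Q$, each index is counted with probability at most $Crs^{-k-1}$. By Daniels' inequality,
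$$N(r)\le O_{\mathbb P}(1)\,nrs^{-k-1}\quad\text{simultaneously for all }r\ge0.$$
Because $N(r)$ is an integer,
$$JN(r)\le JN(r)^2\le O_{\mathbb P}(1)\,Jn^2s^{-2k-2}r^2=O_{\mathbb P}(\omega^{-2k})\,nr^2.$$
Hence $V(\widehat\beta)\ge-o_{\mathbb P}(n)\|\widehat\beta\|^2$ and $V(\beta^\circ)=o_{\mathbb P}(1)$, so (S.10) still holds.

*Bias in (ii).* By (S.1), there is a constant $K=K(\alpha)$ such that, with high probability,
$$\mathcal L(\beta)-\mathcal L(0)\ge(1-\Delta/2)nJ-n\quad\text{for all }\|\beta\|\ge Ks.$$
Since $m\ge m_0$, we have $n\le m\tau^2=\Delta nJ/8$. Contamination changes the left side by at most $2mJ+m\tau^2\le(1-7\Delta/8)nJ$. It therefore remains positive, and no such $\beta$ is a minimizer. ∎

## S.4 Proof of Theorem 3

The first lemma is a randomized version of the Fourier proof of Kronecker's theorem by positive kernels (Bohr and Jessen, 1932).

**Lemma S.5 (Reaching the Teeth).** *With high probability, uniformly over $\mathcal P$, there is a $\widetilde\beta$ such that $\|\widetilde\beta-\beta^\circ\|\le\sqrt d\,n^{-3}$, $\sum_ir_i(\widetilde\beta)^2\le2n$, and $r_i(\widetilde\beta)\in\mathcal A$ for all $i$.*

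*Proof.* Put $w_i=\frac12\exp\{-\lambda(|\epsilon_i|+n^{-1/4})^2\}$ and $Q=\Lambda n^{-3}$. Define
$$f_i(v)=w_i^{-1}(1-\langle v\rangle/w_i)_+,\qquad G(u)=\prod_{j=1}^{d-1}Q^{-1}(1-|u_j|/Q)_+.$$
Take Fourier transforms with the kernel $e^{-2\pi\mathrm i\,u\cdot\xi}$. The Fourier coefficients of the periodic tent $f_i$ are nonnegative, with $\widehat f_i(0)=1$ and $\sum_h\widehat f_i(h)=1/w_i$. Likewise $\widehat G\ge0$, $\widehat G(0)=1$, and $\int\widehat G=Q^{-(d-1)}$. Expanding the absolutely convergent series gives, for every $\theta\in\mathbb R^n$,
$$\int G(u)\prod_if_i(\theta_i-z_i^{\mathrm T}u)\,du\ge1-Z,\qquad Z=\sum_{h\in\mathbb Z^n\setminus\{0\}}\widehat G\Big(\sum_ih_iz_i\Big)\prod_i\widehat f_i(h_i).$$

For $h\ne0$, the density of $\sum h_iz_i$ is at most the supremum of the density of $z_1$. The $w_i$ depend only on the errors, so
$$\mathbb E(Z\mid\epsilon_1,\dots,\epsilon_n)\le CQ^{-(d-1)}\prod_iw_i^{-1}\le Cn^{3d}e^{-(\lambda+1)n}\,2^n\,e^{\lambda n(1+o_{\mathbb P}(1))}.$$
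The right side is $o_{\mathbb P}(1)$, so $Z<1$ with high probability. On this event, for every $\theta$ there is a $u\in[-Q,Q]^{d-1}$ with $\langle\theta_i-z_i^{\mathrm T}u\rangle<w_i$ for all $i$.

Take $\theta_i=\Lambda r_i(\beta^\circ)$ and $\widetilde\beta=\beta^\circ+(0,u^{\mathrm T}/\Lambda)^{\mathrm T}$. Then $\langle\Lambda r_i(\widetilde\beta)\rangle<w_i$. With high probability, $|r_i(\widetilde\beta)|\le|\epsilon_i|+n^{-1/4}$ for all $i$. All three claims follow. ∎

**Lemma S.6 (The Hidden Constraint).** *Let the errors be standard normal. Fix $K\ge1$ and put $\chi(u)=\min(u^2,K)$. With high probability,*
$$\sum_{i:\,r_i(\beta)\in\mathcal A}\chi(r_i(\beta))\le(1+5/\lambda)\,n\quad\text{for all }\|\beta\|\le n.$$

*Proof.* Approximate $\beta$ by a point $\beta'$ of a fixed grid, with intercept error at most $1/n$ and slope error at most $1/(nR\Lambda)$. Choose $\phi\in\{0,1/n,\dots,1\}$ within $1/n$ of $\Lambda(\beta_1'-\beta_1)$ modulo one. The number of pairs $(\beta',\phi)$ needed is at most $n^C\Lambda^{d-1}=n^Ce^{(\lambda+1)n}$.

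Write $r_i=r_i(\beta)$ and $r_i'=r_i(\beta')$. Then $|\chi(r_i)-\chi(r_i')|\le4\sqrt K/n$. If $r_i\in\mathcal A$ and $n$ is large, then
$$\langle\Lambda r_i'+\phi\rangle\le\tfrac12e^{-\lambda\chi(r_i)}+2/n\le e^{-\lambda\chi(r_i')}.$$
The sum in the lemma is therefore at most $4\sqrt K+\sum_iY_i$, where
$$Y_i=\chi(r_i')\,1\{\langle\Lambda r_i'+\phi\rangle\le e^{-\lambda\chi(r_i')}\}.$$

Fix $(\beta',\phi)$ and condition on the design. The $r_i'$ are then independent normal variables with variance one. Partition the line into intervals of length $1/\Lambda$. On each interval, $\chi$ varies by at most $2\sqrt K/\Lambda$, and the indicator equals one on a set of length at most $2e^{-\lambda\min\chi}/\Lambda$. The upper Riemann sum of the normal density is $1+o(1)$, uniformly in its mean. Hence
$$\mathbb Ee^{\lambda Y_i}\le1+2(1+o(1))\le e^2.$$
By Markov's inequality, $\mathbb P\{\sum Y_i>(1+4/\lambda)n\}\le e^{-(\lambda+2)n}$. A union bound over $(\beta',\phi)$ completes the proof. ∎

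*Proof of Theorem 3(i).* Work on the event of Lemma S.5. The cap is $\tau^2/2=2n$. After any $m$ replacements, the loss at $\widetilde\beta$ is at most $n+2nm<2n(m+1)$. Every minimizer $\beta$ thus has at most $m$ capped points. Consequently there is a set $\mathcal I$ of clean indices with
$$|\mathcal I|\ge n-2m,\qquad r_i(\beta)\in\mathcal A\cap(-\tau,\tau)\quad\text{for }i\in\mathcal I.\tag{S.11}$$

When $m=0$, the losses at $\widehat\beta$ and $\widetilde\beta$ both equal half the residual sum of squares. Hence $\|X(\widehat\beta-\beta^\circ)\|\le\|X(\widetilde\beta-\beta^\circ)\|$, which gives $\|\widehat\beta-\beta^\circ\|\le Cn^{-3}$.

Almost surely, any $d$ of the $x_i$ are linearly independent. So whenever $n-2m\ge d$, (S.11) confines $\beta$ to a bounded set determined by the clean sample. This gives the breakdown point. ∎

*Proof of Theorem 3(ii).* Let $m\le\alpha n$ and $\Delta=1-2\alpha$, and assume $\sum\epsilon_i^2\le2n$. By (S.11), $|x_i^{\mathrm T}\beta|\le2\tau$ for at least $\Delta n$ indices. Then (S.1) gives $\|\beta\|\le C\tau/\Delta\le n$, so Lemma S.6 applies to every contaminated minimizer.

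Use it first with $K=24/\Delta$. At most $\Delta n/4$ indices in $\mathcal I$ have $r_i(\beta)^2\ge24/\Delta$. At most $\Delta n/4$ indices have $\epsilon_i^2\ge8/\Delta$. Thus at least $\Delta n/2$ indices satisfy $|x_i^{\mathrm T}\beta|\le8/\sqrt\Delta$, and (S.1) gives
$$\|\beta\|\le C\Delta^{-3/2}.$$
This proves the claim for $\alpha\ge1/4$.

For $\alpha<1/4$, it shows that $\|\beta\|\le C_2$, where $C_2$ depends only on the design. On this ball the residuals have uniformly sub-Gaussian tails. With $\Sigma=\mathbb Exx^{\mathrm T}$, we can therefore choose $K=C\log(1/\alpha)$ so that
$$\mathbb E\chi(r_1(\beta))\ge1+\beta^{\mathrm T}\Sigma\beta-\alpha\quad\text{for all }\|\beta\|\le C_2.$$
Since $\chi$ is bounded and Lipschitz, the law of large numbers holds uniformly on this ball. Combining it with Lemma S.6 and (S.11), we find that with high probability every contaminated minimizer satisfies
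$$1+\beta^{\mathrm T}\Sigma\beta-2\alpha\le\frac1n\sum_{i=1}^n\chi(r_i(\beta))\le1+\frac5\lambda+2\alpha K.$$
As $\Sigma$ is positive definite, $\|\beta\|^2\le C\{\alpha\log(1/\alpha)+1/\lambda\}$. ∎

## S.5 Proof of Theorem 4

It suffices to find, within any subsequence, a further subsequence along which the conclusion holds. By Lemma S.1 we may assume $H<\infty$ and normalize $H=1$. Pass to a subsequence on which $\rho_n\to\rho_\infty$ in the weak-* topology of $L^\infty(\mathbb R)$.

For each level $v$, the set $\{\rho_n>v\}$ is a union of at most $M_n$ intervals. The vector $(1\{\rho_n(r_i(\beta))>v\})_{i\le n}$ is thus determined by the position of $\beta$ relative to at most $2nM_n$ hyperplanes. It takes at most $(CnM_n)^d$ values. Symmetrization, Hoeffding's inequality with a union bound, and integration over $v\in[0,1]$ give
$$\mathbb E\sup_\beta\big|n^{-1}\mathcal L(\beta)-G_n(\beta)\big|\le C\sqrt{\log(nM_n)/n}\to0,\tag{S.12}$$
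where $G_n(\beta)=\mathbb E\rho_n(r_1(\beta))$.

Suppose the errors have a smooth density $f$ with $f'\in L^1$. Then
$$G_n(\beta)=\int\rho_n(u)\,\mathbb Ef(u+x^{\mathrm T}\beta)\,du.$$
These functions are uniformly Lipschitz. They converge locally uniformly to the function $G$ defined in the same way from $\rho_\infty$. If $f\in\mathcal Q$, then consistency and (S.12) imply that $G$ is minimized at zero. Differentiating in the intercept gives $\int\rho_\infty f'=0$.

Let $f_0$ be the $\mathcal N(0,1/2)$ density and let $h\in C_c^\infty(\mathbb R)$. For small $|t|$, the function $f_0+th''$ is a density with mean zero. It belongs to $\mathcal Q$, because $f_0$ satisfies the moment bounds strictly and lies strictly below the standard normal density on $|u|\ge1$. Hence $\int\rho_\infty h'''=0$ for every such $h$. It follows that $\rho_\infty$ is almost everywhere a polynomial of degree at most two. Being bounded, it is constant.

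Now take standard normal errors and $m=\lfloor\alpha n\rfloor$. The function $G$ is constant, so (S.12), applied to the last $n-m$ points, gives $D(b)=o_{\mathbb P}(n)$ for every fixed $b$. By Lemma S.1, $B_{n,m}\ge b/2$ with high probability. Since $b$ is arbitrary, the proof is complete. ∎
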